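# Block-structured Integer Programming: How Many Bounds Can a Brick Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 4-block $n$-fold integer programs whose blocks $A,B,C,D$ may all have arbitrarily large entries. Chen, Chen and Zhang proved NP-hardness for $A=(1,1,\Delta)$ and $B=C=0$, by a reduction that bounds every variable from both sides. We ask how many bounds a brick needs before large coefficients make the problem hard.

Suppose that the finite bounds, viewed as linear forms on $\ker A$, point in $m$ directions and have rank $r$. We determine the complexity for every configuration of directions, and find three different thresholds.

- Feasibility of $n$-fold IP is polynomial if $m\le3$, or if $r=2$ and the directions lie in a closed half-plane. The blocks may have any size.
- For blocks of fixed size, feasibility of 4-block $n$-fold IP is polynomial if $m\le2$.
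- For blocks of fixed size, optimization over either class is polynomial if $r\le1$.

Each of the three problems is NP-hard for every other configuration, with blocks of fixed size.

## 1 Introduction

An integer program (IP) has the form
$$\max\{w\cdot x:\ Hx=b,\ l\le x\le u,\ x\in\mathbb Z^N\},$$
where the data are integral and entries of $l,u$ may be infinite. Write $\Delta$ for the largest absolute value of an entry of $H$. With a fixed number of rows, an IP can be solved in pseudo-polynomial time [16]. With a fixed number of columns, Lenstra's algorithm [12] is polynomial in $\log\Delta$. We look for algorithms of the second kind when both numbers are large.

**Block-structured IP.** A *4-block $n$-fold IP* has the constraint matrix
$$H=\begin{pmatrix}C&D&\cdots&D\\ B&A&&\\ \vdots&&\ddots&\\ B&&&A\end{pmatrix}$$
with $n$ copies of $A$. The block $A$ has size $s_A\times t_A$, and similarly for the others. A solution consists of global variables $x^0\in\mathbb Z^{t_B}$ and *bricks* $x^1,\dots,x^n\in\mathbb Z^{t_A}$. The case $B=C=0$ is *$n$-fold IP*, and the case $C=D=0$ is *two-stage stochastic IP*.

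**Related work on block-structured IP.** The classical algorithms [6,7] treat $\Delta$ as a parameter. Cslovjecsek et al. [2] allowed large entries outside the diagonal blocks, and their approach was developed in [3,11,13]. This line led to the fixed-parameter algorithms for 4-block IP of Jansen, Ohnesorge and Wambsganz [8] and of Koutecký, Lassota and Ligthart [9]. All of these results keep the entries of $A$ as a parameter.

The closest work is that of Chen, Chen and Zhang [1], who let $A$ be large too. Besides the hardness result above, they gave algorithms for $A=(1,\dots,1)$ and for $\operatorname{rank}(A)=s_A=t_A-1$. They also asked which box constraints permit running times polynomial in $\log\Delta$.

Some cases with a larger kernel are known from scheduling. Goemans and Rothvoss [4] handle identical bricks of fixed dimension. McCormick, Smallwood and Spieksma [14] handle two job lengths with machine-dependent deadlines, where $A=(p_1,p_2,1)$ and $x\ge0$. Koutecký and Zink [10] show that the version with six job lengths is NP-hard.

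**Our contributions.** We let all numbers be arbitrary and ask only *which bounds are present*.

Take the form $x_j$ whenever some brick has a finite lower bound in position $j$, and the form $-x_j$ whenever some brick has a finite upper bound there. Restrict these forms to $\ker A\subseteq\mathbb Q^{t_A}$, discard those that vanish, and identify positive multiples. What remains is a set of $m$ rays spanning a space of dimension $r$. We call this configuration, up to linear isomorphism, the *shape* of the IP. Bounds on $x^0$ are not counted.

We represent a shape by forms $f_1,\dots,f_m$ on $\mathbb Q^r$ that span the dual space. The shape is *open* if some $e\ne0$ satisfies $f_j(e)\ge0$ for all $j$.

For example, let $A$ be a row of three positive integers. Two nonnegative variables and one free variable give a quadrant ($r=m=2$). Three nonnegative variables give a triangle ($r=2$, $m=3$). Two-sided bounds on all variables give a hexagon.

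Our main result is the following classification of the IPs of any fixed shape.

| Shape | Optimization ($n$-fold or 4-block) | 4-block feasibility | $n$-fold feasibility |
|---|---|---|---|
| $r\le1$ | P | P | P |
| $r=m=2$ | NP-hard | P | P |
| $m=3$, or open with $r=2$ and $m\ge4$ | NP-hard | NP-hard | P |
| every other shape | NP-hard | NP-hard | NP-hard |

The algorithms in the last column are polynomial for blocks of any size. The others are polynomial for fixed $t_A,t_B$. All hardness results hold with $s_A=m$, $t_A=r+m$, $t_B\le6$ and $s_D\le r+2$. In each of them $A$ is part of the input, and $r$ variables per brick are free.

The first row follows from [1], and the open planar case uses a convexity argument in the spirit of [14]. The main new ingredients are two results for $m=3$.

- **Three bounds never make $n$-fold feasibility hard** (Theorem 4). For instance, given items of three sizes with multiplicities in binary, we can decide in polynomial time whether they exactly fill $n$ bins of given capacities. The deadline problem of [14] is the case in which one size is $1$.
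- **Three directions always make 4-block feasibility hard** (Theorem 3), even if only one global variable enters the bricks. For $r=m=3$, two-stage stochastic feasibility is also easy, since every coset of a full-rank lattice meets the octant. Here 4-block feasibility is NP-hard although both of its special cases are polynomial.

## 2 Preliminaries

**Notation.** Superscripts index vectors and subscripts index coordinates. We write $\mathbb N=\{0,1,\dots\}$. Sums of sets are Minkowski sums. To *guess* a value means to try all possibilities, of which there will be polynomially many.

**Input size.** All numbers are written in binary, and the bricks are listed individually. A feasible IP has a solution of polynomial encoding length, and an optimal such solution if its linear relaxation is bounded [18, Chapter 17]. We may therefore assume that a bound which is finite in some brick is finite in all bricks.

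**Lattice algorithms.** Systems of linear Diophantine equations can be solved in polynomial time [18, Chapter 5], and so can IPs with a fixed number of variables [12]. If $v^1,\dots,v^d$ are independent vectors of a lattice in $\mathbb R^d$, then rounding coefficients shows that every point is within distance $\frac12\sum_j\|v^j\|$ of the lattice, in any norm.

**Normal form.** We first eliminate the local equations.

**Lemma 1.** *In polynomial time, a 4-block $n$-fold IP can be found infeasible or rewritten as*
$$\Big(\xi,\sum_i y^i\Big)\in Q,\qquad f_j(y^i)+g_j(\xi)\ge\gamma^i_j\quad(1\le i\le n,\ 1\le j\le m'),\tag{1}$$
*in variables $\xi\in\mathbb Z^k$ and $y^i\in\mathbb Z^r$. Here $k\le t_B+2t_A$ and $m'\le2t_A$. The forms $f_j,g_j$ are integral, and the $f_j$ represent the shape, possibly with repeated rays. The set $Q$ is given by linear equations and bounds on $\xi$.*

*For $n$-fold feasibility we may assume that $\xi$ is absent, $m'=m$, and $Q$ is a coset of a sublattice of $\mathbb Z^r$.*

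*Proof.* Find integer vectors $\hat x^i$ with $A\hat x^i=b^i-b^1$. If one does not exist, the IP is infeasible. Compute a basis $(V,V_0)$ of $\ker A\cap\mathbb Z^{t_A}$ such that $V_0$ generates the sublattice on which all bounded coordinates vanish. The solutions of the local equations are
$$x^i=p+\hat x^i+Vy^i+V_0\bar y^i,\qquad Bx^0+Ap=b^1,$$
with integral $p,y^i,\bar y^i$. The constraints involve the $\bar y^i$ only through their sum $\bar y$. A bound on a coordinate that vanishes on $\ker A$ becomes a bound on $p$. Taking $\xi=(x^0,p,\bar y)$ gives (1).

For $n$-fold IP, solve $A\hat x^i=b^i$ instead, and omit $x^0$ and $p$. The values of $\sum_i y^i$ for which the linking equations have an integral solution $\bar y$ form a lattice coset or the empty set. In each brick, keep only the strongest inequality on each ray. ∎

## 3 Hardness results

Fix a shape $\Sigma$ with $r\ge2$, represented by $f_1,\dots,f_m$. All three reductions start from subset-sum: given $\beta_1,\dots,\beta_n,T\in\mathbb N$, decide whether some of the $\beta_i$ add up to $T$. By padding with zeros, the problem stays NP-hard when the number $\ell$ of summands is prescribed.

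We construct the instances in the plane and then transfer them to $\Sigma$. A *planar system* has variables $\xi\in\mathbb Z^k$ and $y^1,\dots,y^n\in\mathbb Z^2$, and consists of the following constraints with rational data:

- finite bounds and linear equations on $\xi$;
- two equations expressing $\sum_i y^i$ as an affine function of $\xi$;
- inequalities $f_j(Py^i)+g_j(\xi)\ge\gamma^i_j$ for all $i$ and all $j$ in a set $J\subseteq\{1,\dots,m\}$, where $P\in\mathbb Q^{r\times2}$ has rank two.

**Lemma 2.** *Given a planar system and a number $R$, one can construct in polynomial time a 4-block $n$-fold IP of shape $\Sigma$ with $x^0=\xi$ and $A\in\mathbb Z^{m\times(r+m)}$. Its solutions project to solutions of the planar system, and every planar solution with all $\|y^i\|_\infty\le R$ is obtained. If $k=0$, it is an $n$-fold IP.*

*Proof.* For $j\notin J$, put $g_j=0$ and choose $\gamma^i_j$ so low that the inequality holds whenever $\|y^i\|_\infty\le R$. Extend $P$ to an invertible matrix $(P,P')$. Introduce $\bar y^i\in\mathbb Z^{r-2}$ with $\sum_i\bar y^i=0$, and impose all $m$ inequalities on $\eta^i=Py^i+MP'\bar y^i$ in place of $Py^i$.

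Both $\xi$ and $\sum_i\eta^i$ are bounded independently of $M$. Thus each $f_j(\eta^i)$ is bounded below, and consequently also above. As the $f_j$ span the dual space, we obtain a bound $\|M\bar y^i\|_\infty\le R'$ of polynomial encoding length that does not depend on $M$. Taking $M>R'$ forces $\bar y^i=0$.

Finally, clear denominators and give each inequality a nonnegative slack variable. The other brick variables are free, so the shape is $\Sigma$. ∎

**Theorem 1.** *For every shape with $r\ge2$, optimization over $n$-fold IPs of that shape is NP-hard.*

*Proof.* Let $M>\max_i\beta_i$. Take two independent forms, and choose $P$ so that they become $y_2+My_1$ and $y_2-My_1$. Consider
$$\min\sum_i(y^i_2-\beta_iy^i_1)\quad\text{subject to}\quad y^i_2+My^i_1\ge0,\quad y^i_2-My^i_1\ge\beta_i-M,\quad\sum_i y^i=(\ell,T).$$
If $y^i_1\le0$, the $i$-th summand is at least $-(M+\beta_i)y^i_1$. If $y^i_1\ge1$, it is at least $(M-\beta_i)(y^i_1-1)$. So it is nonnegative, and it vanishes exactly at the two feasible points $(0,0)$ and $(1,\beta_i)$. The value $0$ is therefore attained if and only if $\ell$ of the numbers add up to $T$. Now apply Lemma 2. ∎

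With four suitable directions, these two points can be isolated without an objective. This extends the two-point brick of [1].

**Theorem 2.** *Let $\Sigma$ have $m\ge4$, and suppose it is not an open shape of rank two. Then feasibility of $n$-fold IPs of shape $\Sigma$ is NP-hard.*

*Proof.* Call a partition of four forms into two pairs *separable* if some vector makes one pair positive and the other negative. By Gordan's theorem, this fails exactly when there is a nonzero relation $\sum_j\lambda_jf_j=0$ with $\lambda\ge0$ on one pair and $\lambda\le0$ on the other. We first find four forms with two separable partitions.

If $r=2$, the forms positively span the plane, so some four of them do. List these in cyclic order. Consecutive angles are less than $\pi$. Each of the two partitions into adjacent pairs thus gives two pointed cones that meet only at the origin, and is separable.

If $r\ge3$, take four forms of rank at least three. They have at most one relation $\lambda$ up to scaling. Suppose two of the three partitions are not separable. After renumbering, $\lambda$ is nonnegative on $\{1,2\}$ and $\{1,3\}$, and nonpositive on $\{3,4\}$ and $\{2,4\}$. Then $\lambda_2=\lambda_3=0$, and $f_1,f_4$ lie on the same ray, a contradiction.

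We obtain rational vectors $v,v'$ on which the four forms take all four sign patterns $(\pm,\pm)$. Put $Py=My_1v+y_2v'$ with $M$ large. After positive scaling, the forms read
$$c_1y_1+y_2,\qquad c_2y_1-y_2,\qquad-c_3y_1+y_2,\qquad-c_4y_1-y_2,$$
with all $c_j>\max_i\beta_i$. Give brick $i$ the constraints
$$-c_1y_1\le y_2\le c_2y_1,\qquad-c_3(1-y_1)\le y_2-\beta_i\le c_4(1-y_1).$$
They imply $0\le y_1\le1$, and their integer solutions are $(0,0)$ and $(1,\beta_i)$. Add $\sum_i y^i=(\ell,T)$ and apply Lemma 2. ∎

With three directions, Theorem 4 shows that the global variables are needed. We store the whole subset in one global variable $x$. Each brick lies in a strip and moves as far to the right as $x$ allows. The strips are chosen so that the total displacement reaches a certain linear function of $x$ at exactly $2^n$ values of $x$. The construction uses continued fractions, which Nguyen and Pak [15] also used to prove hardness in fixed dimension.

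**Theorem 3.** *For every shape with $m\ge3$, feasibility of 4-block $n$-fold IPs of that shape is NP-hard, even if $B$ has only one nonzero column.*

*Proof.* We use subset-sum without a prescribed cardinality. Put $M=1+T+\sum_i\beta_i$ and $K=8nM$.

**Step 1. Choose a lattice basis for each brick.**

Let $a_{-1}=1$, $a_0=0$ and $a_{t+1}=Ka_t+a_{t-1}$. Put
$$L=2n+1,\qquad\theta=a_{L-1}/a_L,\qquad\phi(y)=\theta y_1-y_2.$$
Then $\phi(a_t,a_{t-1})=(-1)^{t-1}a_{L-t}/a_L$ for $0\le t\le L$. Indeed, the two sides agree at $t=0,1$ and satisfy the same recurrence.

For $1\le i\le n$ and $t=2(n-i+1)$, define
$$p^i=(d_i,d_i')=(a_t,a_{t-1}),\qquad h^i=(a_{t-1},a_{t-2}).$$
These two vectors form a basis of $\mathbb Z^2$, and $h^i_1=d_i'$. With $\sigma_i=a_{2i-1}/a_L$ and $K_i=a_{2i}/a_{2i-1}\ge K$, we have
$$\phi(p^i)=-\sigma_i,\qquad\phi(h^i)=K_i\sigma_i,\qquad d_i'=\theta d_i+\sigma_i.$$
The recurrence also gives
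$$d_i\ge K,\quad d_i'\le\frac{d_i}K,\quad d_{i+1}\le\frac{d_i}{K^2},\quad\sum_{j<i}\sigma_j<\frac{\sigma_i}2,\quad\sum_{j\le n}\sigma_j<1.\tag{2}$$

**Step 2. Force $x$ to encode a subset.**

For $x\in\mathbb N$, consider the following constraints on $y^1,\dots,y^n\in\mathbb Z^2$:
$$y^i_1\le x+id_i+d_i',\tag{3a}$$
$$-\tfrac12\sigma_i\le\phi(y^i)\le\big(K_i-i-\tfrac12\big)\sigma_i,\tag{3b}$$
$$\sum_i y^i_1\ge(n+1+\theta)x.\tag{3c}$$
We claim that they have a solution if and only if $x=\sum_i\varepsilon_id_i$ for some $\varepsilon\in\{0,1\}^n$.

Given bits $\varepsilon_i$, put
$$s^i=\sum_{j<i}\varepsilon_jp^j,\qquad q^i=s^i+\varepsilon_i\big((i+1)p^i+h^i\big).$$
By (2), $-\sigma_i/2<\phi(s^i)\le0$. Collecting coefficients gives, for $1\le j\le n+1$,
$$\sum_{i<j}q^i_1+(n-j+1)s^j_1=\sum_{i<j}\varepsilon_i\big((n+1)d_i+d_i'\big)=(n+1+\theta)s^j_1+\sum_{i<j}\varepsilon_i\sigma_i.\tag{4}$$

If $x=\sum_i\varepsilon_id_i$, take $y^i=q^i$. Then (3a) holds because $s^i_1+\varepsilon_id_i\le x$. Constraint (3b) holds because $\phi(q^i)=\phi(s^i)+\varepsilon_i(K_i-i-1)\sigma_i$. Constraint (3c) follows from (4) with $j=n+1$.

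Conversely, suppose (3) has a solution. Define $\varepsilon_i=\lfloor(x-s^i_1)/d_i\rfloor\ge0$ successively, as long as this number is at most $1$. Let $j$ be the first index at which it exceeds $1$, or let $j=n+1$ if there is none.

Fix $i<j$ and write $y^i=s^i+\lambda p^i+\mu h^i$ with integers $\lambda,\mu$. By (3b),
$$-1<\mu K_i-\lambda<K_i-i.$$
If $\mu\le0$, then $\lambda\le0$, so $y^i_1\le s^i_1\le q^i_1$. If $\mu\ge1$, then $\lambda>(\mu-1)K_i+i$. On the other hand, (3a) gives
$$\lambda d_i+\mu d_i'<(i+\varepsilon_i+1)d_i+d_i',$$
so $\lambda\le i+\varepsilon_i$. This forces $\mu=\varepsilon_i=1$ and $\lambda=i+1$, that is, $y^i=q^i$. In both cases $y^i_1\le q^i_1$.

For $i\ge j$ we simply use (3a). With $\rho=x-s^j_1\ge0$, equations (2) and (4) give
$$0\le\sum_i y^i_1-(n+1+\theta)x<1-j\rho+\sum_{i\ge j}(id_i+d_i').$$
If $j\le n$, then $\rho\ge2d_j$, while the last sum is at most $(j+\frac12)d_j$ by (2). The right side is then negative, a contradiction. So $j=n+1$, and the inequality forces $\rho=0$. This proves the claim.

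**Step 3. Test the sum of the subset.**

We use the standard construction of a multiplier for a rapidly growing sequence. For $i=n,\dots,1$, choose $\eta_i\in[0,1)$ so that
$$d_i\sum_{j\ge i}\frac{\eta_j}{d_j}\equiv\frac{\beta_i}M\pmod1.$$
The sum on the left is a multiple of $1/(Md_i)$, so all numbers have polynomial length.

Put $\alpha=\sum_j\eta_j/d_j$. By (2), $\alpha d_i$ is congruent modulo $1$ to $\beta_i/M$ plus an error in $[0,2/K^2]$. Hence, for $x=\sum_i\varepsilon_id_i$, the number $\alpha x$ is congruent to $\sum_i\varepsilon_i\beta_i/M$ plus an error in $[0,1/(2M)]$. The constraint
$$0\le\alpha x-T/M-x'\le1/(2M)\tag{5}$$
therefore has an integer solution $x'$ exactly when $\sum_i\varepsilon_i\beta_i\equiv T\pmod M$. By the choice of $M$, this means $\sum_i\varepsilon_i\beta_i=T$.

**Step 4. Fit the system to the shape.**

Add the bounds $0\le x\le\sum_i d_i$. Together with (3a) and (3c), they imply $|y^i_1|\le R_1$ for a number $R_1$ of polynomial length.

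Take three forms $f_1,f_2,f_3$ of $\Sigma$. If they are independent, put $\kappa=0$. Otherwise they have rank two. Since their rays are distinct, their linear relation has two nonzero coefficients of the same sign. After renumbering and positive scaling, $f_2+f_3=\kappa f_1$ with $f_1,f_2$ independent. In both cases, for any rational $\eta>0$ there is a matrix $P$ with
$$f_1(Py)=-\eta y_1,\qquad f_2(Py)=\phi(y),\qquad f_3(Py)=-\phi(y)-\kappa\eta y_1.$$

The first two forms express (3a) and the left half of (3b). All terms in (3b) are multiples of $1/(2a_L)$. So if $|\kappa|\eta R_1<1/(4a_L)$, its right half is equivalent to
$$\phi(y^i)+\kappa\eta y^i_1\le\big(K_i-i-\tfrac12\big)\sigma_i+\frac1{4a_L},$$
which uses the third form.

Let $\xi$ consist of $x$, $x'$, the two coordinates of $\sum_i y^i$, and integer slack variables for (3c) and (5), after clearing denominators. Replace any missing bound on $\xi$ by a finite one that admits the solutions $y^i=q^i$. This is a planar system with $k=6$, and Lemma 2 completes the proof. ∎

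## 4 Algorithms for $n$-fold and 4-block $n$-fold IP

We now give polynomial algorithms for all cases left by Section 3.

### 4.1 The case of $n$-fold IP with $m\le3$

**Theorem 4.** *Feasibility of $n$-fold IPs with $m\le3$ can be decided in polynomial time, for blocks of any size.*

We begin as one would in an approximation scheme for several objectives (compare [17]), minimizing one coordinate while tracking rounded values. The new point is that the rounding error can be removed. Either three bricks can absorb it, or all its partial sums lie on a single known line.

*Proof.*

**Step 1. Pass to slack vectors and rescale.**

Apply Lemma 1 and replace $y^i$ by its vector of slacks $(f_j(y^i)-\gamma^i_j)_j$, padded with zeros to three coordinates. This map is injective. The question becomes whether a lattice coset $Q$ meets
$$S=X_1+\dots+X_n,\qquad X_i=(c^i+\Lambda)\cap\mathbb R^3_{\ge0},$$
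where $c^i\in\mathbb Z^3$ and $\Lambda\subseteq\mathbb Z^3$ is a lattice, not necessarily of full rank.

The algorithm will test polynomially many subsets of $S$ against $Q$, so it never accepts an infeasible instance. For a feasible one, fix $z=y^1+\dots+y^n\in Q$ of polynomial encoding length, with $y^i\in X_i$. We show that some tested subset contains $z$.

Guess the least power of two $Z_j\ge1$ that exceeds $z_j$, and multiply the $j$-th coordinate of all vectors by $28n/Z_j$. Now $z\in[0,28n)^3$, and for each $j$,
$$z_j\ge14n,\quad\text{or the $j$-th coordinate of every vector of $\Lambda$ lies in }28n\mathbb Z.\tag{6}$$

Let $\Gamma=\Lambda\cap[-1,1]^3$. If $\Gamma$ does not span $\mathbb R^3$, take $\nu\ne0$ orthogonal to it. After permuting coordinates and possibly negating $\nu$, we have
$$\nu_1\le\nu_2\le\nu_3,\qquad\nu_2\ge0,\qquad\nu_3>0.\tag{7}$$
The algorithm guesses this permutation.

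If $\Gamma\ne\{0\}$, use Lenstra's algorithm to find $v\in\Gamma\setminus\{0\}$ with minimum $|v_1|$. Dividing by an integer if necessary, we take $v$ primitive in $\Lambda$.

**Step 2. Build a table of approximate sums.**

The *type* of a point $y\in[0,28n)^3$ is $\lfloor ny\rfloor\in\mathbb N^3$. For each $i$ and each type that occurs in $X_i$, find a point of $X_i$ of that type with minimum first coordinate. This is an IP in at most three variables.

For $\tau\in\mathbb N^3$, consider all choices of points from $X_1,\dots,X_i$ whose types add up to $\tau$. If there is one, let $s(i,\tau)$ be the sum of a choice that minimizes the first coordinate. There are polynomially many pairs $(i,\tau)$, and dynamic programming computes all $s(i,\tau)$ together with their summands. Let $T_i$ be the set of entries with first index $i$.

For the analysis, put
$$\tau^i=\sum_{h\le i}\lfloor ny^h\rfloor,\qquad\delta^i=\sum_{h\le i}y^h-s(i,\tau^i),\qquad\delta=\delta^n.$$
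Then
$$\delta^i\in\Gamma\qquad\text{and}\qquad0\le\delta^i_1\le\delta_1.\tag{8}$$
Indeed, the two terms of $\delta^i$ lie in the same coset of $\Lambda$ and in the cube $\tau^i/n+[0,1)^3$. Minimality of $s(i,\tau^i)$ gives $\delta^i_1\ge0$. Replacing $y^1,\dots,y^i$ by the summands of $s(i,\tau^i)$ gives a candidate for $s(n,\tau^n)$. Hence $z_1-\delta^i_1\ge z_1-\delta_1$.

**Step 3. Show that the error can be repaired or lies on a line.**

We claim that at least one of the following holds.

- **(a)** The point $z$ is obtained from an entry of $T_n$ by replacing at most three summands with other points of their sets $X_i$.
- **(b)** The vector $v$ is defined, and $y^1+\dots+y^i\in T_i+\mathbb Zv$ for every $i$.

For (a), it suffices to write
$$\delta=e^1+e^2+e^3,\qquad e^j\in\Lambda,\quad e^j_j\ge-7,\quad e^j_h\ge0\ \ (h\ne j).\tag{9}$$
To see this, choose for each $j$ a summand of $s(n,\tau^n)$ with largest $j$-th coordinate, and add $e^j$ to it. If $z_j\ge14n$, that coordinate is at least $(14n-1)/n\ge7$. Otherwise (6) gives $e^j_j\ge0$. So all summands remain nonnegative, even if one of them is chosen more than once.

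Suppose first that $\Gamma$ spans $\mathbb R^3$. Then every closed axis-parallel cube of side $3$ meets $\Lambda$. Choose lattice vectors
$$e^1\in[-7,-4]\times[0,3]\times[0,3],\qquad e^2\in[0,3]\times[-7,-4]\times[0,3].$$
As $\delta\in[-1,1]^3$, these vectors and $e^3=\delta-e^1-e^2$ satisfy (9).

Now suppose that $\Gamma$ does not span $\mathbb R^3$. If $\Gamma=\{0\}$, then $\delta=0$ and (a) holds. If all $\delta^i$ lie in $\mathbb Zv$, then (b) holds.

Otherwise take $g=\delta^i\notin\mathbb Zv$. Since $v$ is primitive, $g$ and $v$ are independent, and they span $\nu^\perp$. By (8) and the choice of $v$,
$$|v_1|\le g_1\le\delta_1\le1.$$
Moreover $g_1>0$. If not, the first coordinate would vanish on $\nu^\perp$, contrary to $\nu_3>0$.

The point $p=(0,-3,3\nu_2/\nu_3)$ lies in $\nu^\perp$, so $p=\alpha g+\alpha'v$ for some reals $\alpha,\alpha'$. Let $\lambda'$ be an integer nearest to $\alpha'$. Choose the integer $\lambda$ so that $e=\lambda g+\lambda'v$ has $0\le e_1<g_1$. From
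$$e_1=(\lambda-\alpha)g_1+(\lambda'-\alpha')v_1$$
we get $|\lambda-\alpha|\le\frac32$, and hence $\|e-p\|_\infty\le2$. Thus $-5\le e_2\le-1$ and $e_3\le5$. By (7),
$$\nu_3e_3=-\nu_1e_1-\nu_2e_2\ge\nu_2(1-e_1)\ge0.$$
Therefore $e\ge(0,-5,0)$ and $\delta-e\ge(0,0,-6)$. So $(e^1,e^2,e^3)=(0,e,\delta-e)$ satisfies (9), which proves the claim.

**Step 4. Search both alternatives.**

For (a), guess the table entry and the bricks to be changed. Deciding whether these bricks can be chosen so that the sum lies in $Q$ is an IP with at most twelve variables.

For (b), put $T_0=R_0=\{0\}$ and
$$R_i=(R_{i-1}+X_i)\cap(T_i+\mathbb Zv).$$
Then $R_n\subseteq S$, and (b) implies $z\in R_n$.

Call a set $p+\mathbb Zv$ a *line*, and a set of consecutive points on it an *interval*. Each $X_i$ meets each line in a computable interval, and a sum of intervals is an interval. For a line $\ell$ through a point of $T_i$, we have
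$$R_i\cap\ell=\bigcup_{\ell'}\Big((R_{i-1}\cap\ell')+\big(X_i\cap(\ell-\ell')\big)\Big),$$
where $\ell'$ ranges over the lines through points of $T_{i-1}$. It remains to keep the number of intervals small.

Since there are only three coordinates, we may replace $v$ by $-v$ if necessary so that it has at most one negative coordinate. If it has none, every nonempty interval that arises is a half-line in direction $v$. One interval per line then suffices.

If $v_j$ is the only negative coordinate, the last point of $X_i$ on any line has $j$-th coordinate in $[0,|v_j|)$. So every interval produced at stage $i$ ends at a point with $j$-th coordinate in $[0,i|v_j|)$. A line contains only $i$ such points. Intervals with the same last point are nested, and we keep the longest.

All endpoints are sums of at most $n$ vectors of polynomial encoding length. We thus compute $R_n$ in polynomial time, and we test each of its intervals against $Q$. ∎

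### 4.2 The case of $n$-fold IP with an open shape of rank two

**Theorem 5.** *Feasibility of $n$-fold IPs with an open shape of rank two can be decided in polynomial time, for blocks of any size.*

*Proof.* Apply Lemma 1. After a unimodular change of coordinates, $f_j(0,1)\ge0$ for all $j$. Add the constraints $|y^i_1|\le U$ and $y^i_2\ge-U$, where $U$ has polynomial length and preserves feasibility. Let $X_i$ be the set of integer solutions of brick $i$, which we may assume nonempty.

The hull $P_i=\operatorname{conv}X_i$ is the region above a convex polygonal chain with integral vertices. It can be computed in polynomial time [5]. The lower boundary of $\sum_iP_i$ is obtained by merging the edges of these chains in order of slope. Hence each point of this boundary is a sum of points of the $P_i$, all but at most one of which are vertices.

Let $z$ be an integer point of $\sum_iP_i$. Decompose the boundary point below $z$ in this way, and add the vertical difference to the exceptional summand. That summand stays in its hull, and it is integral because $z$ and the other summands are. So
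$$\sum_iX_i=\mathbb Z^2\cap\sum_iP_i,$$
and Lenstra's algorithm decides whether this set meets $Q$. ∎

### 4.3 The case of 4-block $n$-fold IP with $m\le2$

Chen, Chen and Zhang [1] prove that a 4-block $n$-fold IP with $\operatorname{rank}(A)=s_A=t_A-1$ can be optimized in polynomial time for fixed $t_A,t_B$. This gives the first row of the table.

**Corollary 1.** *For fixed $t_A,t_B$, a 4-block $n$-fold IP with $r\le1$ can be optimized in polynomial time.*

*Proof.* We may assume that the linear relaxation is feasible. If it is unbounded, only integer feasibility is in question, and we set $w=0$. With a bounded relaxation, the vector $w^iV_0$ in the proof of Lemma 1 cannot depend on $i$. The objective is therefore linear in $\xi$ and the $y^i$.

For $r=0$, system (1) has a fixed number of variables. For $r=1$, adding slack variables gives a diagonal block with $m'$ independent rows and $m'+1$ columns, and the result of [1] applies. ∎

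**Theorem 6.** *For fixed $t_A,t_B$, feasibility of 4-block $n$-fold IPs with $m\le2$ can be decided in polynomial time.*

*Proof.* By Corollary 1 we may assume $r=m=2$. We borrow a device from [1]. To *locate* an integer expression among polynomially many thresholds, we guess its position relative to them and record the guess as linear constraints.

We make a constant number of guesses, each adding a constant number of variables. Every branch will end in an IP of fixed dimension whose solutions extend to solutions of (1). Conversely, a fixed solution of polynomial length will survive in some branch.

**Step 1. Remove parallel inequalities.**

Scale (1) so that forms on the same ray are equal. For each such pair $j,j'$, locate $g_j(\xi)-g_{j'}(\xi)$ among the numbers $\gamma^i_j-\gamma^i_{j'}$. This determines a strongest inequality on each ray in each brick.

Group the bricks by the two inequalities they retain. There are a constant number of groups, and we treat each separately, writing $n$ for its size. In slack coordinates, the bricks of a group range over
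$$X_i(q)=(q+c^i+\Lambda)\cap\mathbb N^2,$$
where $\Lambda\subseteq\mathbb Z^2$ has rank two and $q\in\mathbb Z^2$ is linear in $\xi$. The group's contribution to the sum in (1) is an affine function of $q$ and the total slack $z$. So we only need to express the condition $z\in\sum_iX_i(q)$.

**Step 2. Handle a fine lattice.**

Guess the least power of two $Z_j\ge1$ exceeding $z_j$, and use the norm $\|y\|=\max_j|y_j|/Z_j$. Compute a shortest nonzero $v\in\Lambda$ and a linear form $\omega$ with $\omega(v)=0$ and $\omega(\Lambda)=\mathbb Z$. Put $W=\max\{|\omega(y)|:\|y\|\le1\}$.

The real line $\omega=1$ contains a point of norm $1/W$. It therefore contains a lattice vector $v'$ with
$$\|v\|\le\|v'\|\le1/W+\|v\|/2.$$
Hence both $v$ and $v'$ have norm at most $2/W$.

Suppose $W\ge8n$. Then, for every $q$, each $X_i(q)$ has a point in the box $[0,Z/(2n)]$. The sum of $n-1$ such points is at most $\lfloor Z/2\rfloor$ in each coordinate. So the conditions
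$$z\ge\lfloor Z/2\rfloor,\qquad z\in nq+\sum_ic^i+\Lambda$$
imply $z\in\sum_iX_i(q)$, since the last brick can take the remainder. They also hold for our fixed solution, and we impose them.

**Step 3. For a coarse lattice, list the lines of each brick.**

Suppose $W<8n$. By symmetry, assume $v_1>0$. The sets $X_i(q)$ depend only on $q$ modulo $\Lambda$. Using two new integer variables, we replace $q$ by its representative with $0\le\omega(q)<1$ and $0\le q_1<v_1$.

In our fixed solution every brick has norm at most $1$. So brick $i$ lies on one of the $O(n)$ lines
$$q+c+\mathbb Zv,\qquad c\in c^i+\Lambda,\quad|\omega(c)|\le8n+1,\quad0\le c_1<v_1.$$
The first point of such a line with nonnegative first coordinate is $q+c$ or $q+c-v$. Locating $q_1$ among the numbers $v_1-c_1$ decides which. Rename $c$ so that this point is $q+c$; now $|c_1|\le v_1$. The feasible points of the line are $q+c+sv$ with integers $s$ satisfying
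$$s\ge0,\qquad q_2+c_2+sv_2\ge0.$$

If $v_2=0$, locate $q_2$ among the numbers $-c_2$. Then the range of $s$ on each line is known to be empty or $[0,\infty)$.

If $v_2\ne0$, introduce integers $t,\rho$ with $q_2=|v_2|t+\rho$ and $0\le\rho<|v_2|$. After locating $\rho$ among one threshold per line, we have
$$\big\lfloor(q_2+c_2)/|v_2|\big\rfloor=t+\gamma$$
with a known integer $\gamma$ for each line. Locate $t$ among the numbers $-\gamma$. For $v_2<0$, each range is now known to be empty or $[0,t+\gamma]$. For $v_2>0$, it is known to be $[0,\infty)$ or $[-t-\gamma,\infty)$.

**Step 4. Choose one line per brick.**

Consider a choice of lines with nonempty ranges. Let $\bar c$ be the sum of their vectors $c$. Let $a$ be the number of ranges that involve $t$, and let $\bar\gamma$ be the sum of $\gamma$ over those ranges. The attainable sums are exactly $z=nq+\bar c+sv$, where $s\in\mathbb Z$ and
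$$0\le s\le at+\bar\gamma\quad\text{if }v_2<0,\qquad\qquad s\ge-at-\bar\gamma\quad\text{if }v_2\ge0.\tag{10}$$
For fixed $(\bar c,a)$, a larger $\bar\gamma$ gives a larger set.

The $i$-th partial sum of the vectors $c$ lies in a fixed coset of $\Lambda$. It has $|\omega|=O(n^2)$, and its first coordinate is at most $nv_1$ in absolute value. So it takes $O(n^3)$ values, and dynamic programming finds the largest $\bar\gamma$ for every attainable pair $(\bar c,a)$. Guess this pair and impose (10).

Once every group has been treated, only a constant number of integer variables remain, and Lenstra's algorithm applies. ∎

## 5 Conclusion

We have classified block-structured IPs with large coefficients by the directions of their bounds. Hardness first appears with two bounds per brick for optimization, three for 4-block feasibility, and four for $n$-fold feasibility.

The classification allows the bounds to take arbitrary values, so restrictions on those values, as in [4], can give further tractable cases. Two questions remain. Which shapes make two-stage stochastic feasibility polynomial? And does Theorem 4 extend to bricks given with multiplicities in binary?

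## References

1. Chen, L., Chen, H., Zhang, G.: Block-structured integer programming: Can we parameterize without the largest coefficient? Discrete Optimization 46 (2022). arXiv:2011.02826
2. Cslovjecsek, J., Koutecký, M., Lassota, A., Pilipczuk, M., Polak, A.: Parameterized algorithms for block-structured integer programs with large entries. In: SODA (2024). arXiv:2311.01890
3. Eisenbrand, F., Rothvoss, T.: A parameterized linear formulation of the integer hull. In: SODA (2026). arXiv:2501.02347
4. Goemans, M.X., Rothvoss, T.: Polynomiality for bin packing with a constant number of item types. In: SODA, pp. 830–839 (2014)
5. Harvey, W.: Computing two-dimensional integer hulls. SIAM Journal on Computing 28(6), 2285–2299 (1999)
6. Hemmecke, R., Köppe, M., Weismantel, R.: A polynomial-time algorithm for optimizing over N-fold 4-block decomposable integer programs. In: IPCO, pp. 219–229 (2010)
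7. Hemmecke, R., Onn, S., Romanchuk, L.: N-fold integer programming in cubic time. Mathematical Programming 137, 325–341 (2013)
8. Jansen, K., Ohnesorge, F., Wambsganz, C.: A fixed-parameter algorithm for 4-block integer programming. arXiv:2609.23711 (2026)
9. Koutecký, M., Lassota, A., Ligthart, K.: 4-block integer programming is in FPT. arXiv:2609.26746 (2026)
10. Koutecký, M., Zink, J.: Complexity of scheduling few types of jobs on related and unrelated machines. arXiv:2009.11840 (2020)
11. Lassota, A., Ligthart, K.: Solving 4-block integer linear programs faster using affine decompositions of the right-hand sides. arXiv:2601.23083 (2026)
12. Lenstra Jr., H.W.: Integer programming with a fixed number of variables. Mathematics of Operations Research 8(4), 538–548 (1983)
13. Ligthart, K.: Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330 (2026)
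14. McCormick, S.T., Smallwood, S.R., Spieksma, F.C.R.: A polynomial algorithm for multiprocessor scheduling with two job lengths. Mathematics of Operations Research 26(1), 31–49 (2001)
15. Nguyen, D., Pak, I.: Short Presburger arithmetic is hard. In: FOCS (2017)
16. Papadimitriou, C.H.: On the complexity of integer programming. Journal of the ACM 28(4), 765–768 (1981)
17. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: FOCS (2000)
18. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
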